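# Memoryless Imitation Learns Bandits on Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms usually store statistics about each arm. A population can learn without them if its members copy the arms of better-rewarded neighbors. Regret guarantees for such memoryless dynamics are known on the complete graph, and it has been asked what remains of them on a general network. We answer this question for stochastic rewards. With $m$ arms and horizon $T$, every imitation rule that ignores degrees has linear regret on some network. If each agent knows its own degree, a rule that we call *capped imitation* gives every agent regret $\tilde O((mT)^{2/3})$ on every connected network with at least $(mT)^{1/3}$ agents. This rate is optimal for such rules. If agents also see the degree of the neighbor they sample, the regret falls to $\tilde O(m\sqrt T)$, against a lower bound of $\Omega(\sqrt{mT})$. For a fixed bandit instance, capped imitation brings all $n$ agents to the best arm in $\mathrm{polylog}(n)$ rounds, whatever the diameter, conductance or degrees, even if rewards are correlated across agents.

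## 1 Introduction

Imitation is one of the cheapest forms of collaborative learning. An agent plays an arm, looks at the arm and reward of one random neighbor, and either switches to that arm or keeps its own. It stores no estimates and needs no clock. Celis, Krafft and Vishnoi (2017) showed that a well-mixed population of such agents has low regret, and asked how this depends on the topology when agents see only their neighbors. Lazarsfeld and Alistarh (2023) asked whether memoryless, time-independent protocols can achieve sublinear regret and best-arm consensus. They proved that both are possible on the complete graph.

General networks present two obstacles. An agent with many followers can erase the best arm through a short run of bad luck. Slowing the followers prevents this, but also slows the spread of good arms through sparse regions. Our first contribution turns this conflict into lower bounds for all imitation rules, according to how much degree information they use.

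Our second contribution is capped imitation, in which agents keep their arms often enough that influence cannot concentrate. Under this rule, any fixed set of sufficiently many agents holds a share of near-optimal arms at any fixed time, with high probability. Good arms therefore only need to travel short distances.

Our third contribution converts this property into regret and consensus bounds that involve no graph parameter other than $\log n$. Together with the lower bounds, they show that the optimal worst-case exponent of $T$ is $1$ with no degree information, $2/3$ with an agent's own degree, and $1/2$ with both degrees. The dependence on $m$ is tight in the first two cases. In the third, a factor of $\sqrt m$ remains.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 proves the lower and upper bounds. Section 5 tunes the rule and states the resulting rates, and Section 6 lists the remaining questions.

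## 2 Related Work

Our problem draws on bandit learning and on the study of selection in structured populations.

### 2.1 Bandit Learning with Limited Memory

A single agent with time-invariant finite memory cannot in general learn the best arm (Cover and Hellman, 1970). On the complete graph, Celis et al. (2017) and Lazarsfeld and Alistarh (2023) relate populations of memoryless agents to multiplicative weights. For stationary rewards shared by all agents on the same arm, the latter obtain constant regret and consensus in $\tilde O(\sqrt n)$ rounds.

The closest work on networks is by Su, Zubeldia and Lynch (2019). They prove eventual learning on regular or doubly stochastic networks, and a mean-field limit when degrees diverge. Barnea, Lancewicki and Mansour (2024) bound individual regret on arbitrary networks, using agents that store and forward observations.

Our bounds hold at finite times, for memoryless agents, on every connected graph.

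### 2.2 Selection Dynamics on Graphs

Copying with a probability that is linear in rewards is studied by Schlag (1998). Degree-weighted martingales for voting appear in Hassin and Peleg (2001). Lieberman, Hauert and Nowak (2005) show that balanced edge weights make fixation probabilities independent of the topology. Bounds on the time to fixation depend on conductance (Berenbrink et al., 2016) or are polynomial in $n$ (Goldberg, Lapinskas and Richerby, 2020).

The random walks underlying our two rules are the generalized maximum-degree walk (Li et al., 2015) and a capped form of the Metropolis walk. Bounding resistance by summing degrees along a shortest path is standard for the latter (Nonaka et al., 2010; Kosowski, 2013).

We use the balance of the weights locally, to protect good arms in small sets of agents. This is what removes the dependence on global mixing.

## 3 Model

### 3.1 Cooperative Bandit Framework

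There are $n$ agents on a connected graph $G=(V,E)$, and agent $u$ has degree $d_u$. There are $m\ge2$ arms with rewards in $[0,1]$. The *gap* of an arm is the largest mean minus its own mean. Initial arms are independent and uniform.

In round $t=0,1,\dots$, agent $u$ plays its arm, whose gap is $\Delta_u(t)$. It receives a reward $g_u$ whose conditional mean, given the past, is the mean of that arm. Rewards are *independent* if they are conditionally independent across agents. In the *dependent* setting their joint law within a round is arbitrary. This includes the shared rewards of Lazarsfeld and Alistarh.

### 3.2 Imitation Process

After playing, each agent $u$ samples a uniform neighbor $v$. It copies the arm that $v$ just played with probability $A(d_u,d_v,g_u,g_v)$, and otherwise keeps its arm. Agents act simultaneously, using independent samples and coins.

The function $A$ is an *imitation rule*. It may depend on $n$, $m$ and $T$, but not otherwise on the graph or the arms. It is *own-degree* if it ignores $d_v$, and *degree-oblivious* if it ignores both degrees.

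### 3.3 Regret

The regret of agent $u$ is $R_u(T)=\sum_{t<T}\mathbb E\Delta_u(t)$. The population regret $R(T)$ is its average over $u$. Our upper bounds hold for every $R_u$, and our lower bounds hold for $R$.

We write $L=\lceil\log_2 n\rceil$. The notation $\tilde O$ hides absolute constants and powers of $L$, and $c>0$ is an absolute constant that may change from line to line.

## 4 Arm Propagation

This section establishes three facts.

- Every imitation rule either lets central agents erase the best arm or spreads it slowly (Theorem 1).
- Capped imitation preserves near-optimal arms in any large enough set of agents (Lemma 4.5).
- Capped imitation eliminates poor arms at a speed that does not depend on the topology (Theorem 2).

### 4.1 Limits of Imitation

Let $\mathcal I_\eta$, for $\eta\le1/4$, be the instance with independent Bernoulli rewards in which one arm has mean $1/2+\eta$ and the others have mean $1/2$. Let $\bar A(d,d')$ be the average of $A(d,d',\cdot,\cdot)$ over the four reward pairs. Whatever arms two agents hold, the probability of copying a sampled neighbor lies within $(1\pm5\eta)\bar A$. Given the rewards, it is at most $4\bar A$. Put $c_0=1/14400$.

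**Lemma 4.1.** *Let $G$ be complete bipartite, with two centers and $n-2\ge3$ outer agents. Put $\alpha=\bar A(n-2,2)$ and $\beta=\bar A(2,n-2)$. If $\eta\le c_0$ and $\eta\alpha\le c_0m\beta$, then $R(T)\ge c\eta T$ on $\mathcal I_\eta$.*

*Proof.* If $\alpha\beta=0$, an outer agent never plays the best arm when it and both centers start on other arms. This has probability at least $1/8$, so assume $\alpha,\beta>0$.

Let $x$ and $z$ be the fractions of outer agents and of centers on the best arm, and let $\psi=x(1-z)+z(1-x)$. Primes denote values in the next round. Given the present state,
$$\mathbb E[x'-x]\le\beta(z-x)+5\eta\beta\psi,\qquad \mathbb E[z'-z]\le\alpha(x-z)+5\eta\alpha\psi.$$
Hence $M=x+(1+15\eta)(\beta/\alpha)z$ satisfies
$$\mathbb E[M'-M]\le15\eta\beta(x-z+\psi)=30\eta\beta x(1-z).$$

Set $\lambda=\eta\alpha/(c_0\beta)\le m$. We claim that $e^{-\lambda M}$ is a submartingale while $x\le0.9$. For $z=1$ this follows from Jensen's inequality.

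For $z<1$, choose a center that is not on the best arm. Condition on all randomness of the round except its sample and its coin. It then switches to the best arm with some probability $q\le x\le0.9$, where $\mathbb Eq\ge\alpha x/2$. The switch increases $\lambda M$ by an amount $s\in[\eta/(2c_0),\eta/c_0]\subset[0,1]$.

On $[0,1]$, the function $s\mapsto\log(1-q+qe^{-s})$ has second derivative at least $q(1-q)/e\ge q/30$. It is therefore at least $-sq+s^2q/60$. Jensen's inequality over the remaining randomness gives
$$\log\mathbb E e^{-\lambda(M'-M)}\ge-\frac{30\eta^2\alpha x}{c_0}+\frac{\eta^2\alpha x}{480c_0^2}=0,$$
which proves the claim.

With probability at least $1/4$, neither center starts on the best arm. Given this event, the initial mean of $1-e^{-\lambda M}$ is at most $1-e^{-\lambda/m}$. By optional stopping, $x$ ever exceeds $0.9$ with conditional probability at most
$$\frac{1-e^{-\lambda/m}}{1-e^{-0.9\lambda}}\le\sup_{0<a\le1}\frac{1-e^{-a}}{1-e^{-1.8a}}<1.$$
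So with constant probability, at least a tenth of the outer agents have gap $\eta$ in every round. ∎

**Lemma 4.2.** *Let $G$ be a cycle with $n\ge2T+5$, and put $\beta=\bar A(2,2)$. If $\beta\le\eta\le c_0$, then $R(T)\ge c\eta\min\{T,\,m/(\beta\eta^2)\}$ on $\mathcal I_\eta$.*

*Proof.* Condition on the initial arms. Give each agent a distinct label, which is copied along with its arm, and fix one label. Up to time $T$ its holders cannot wrap around the cycle. Let $[i,j]$ be the smallest interval containing them and let $\ell$ be its number of vertices, with $\ell=0$ after extinction.

Suppose $\ell\ge1$. Set $X_+=1$ if $j+1$ copies $j$. Set $X_+=-1$ if $j$ copies $j+1$ and $j+1$ does not copy $j$. Otherwise set $X_+=0$. Define $X_-$ symmetrically at $i$, and let $X=X_++X_-$. Then $\ell'\le\ell+X$ and $|X|\le2$.

A specified copy has probability within $(1\pm5\eta)\beta/2$. Specified copies by two different agents occur together with probability at most $4\beta^2$. Thus
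$$\mathbb EX\le2(5\eta\beta+4\beta^2)\le18\eta\beta,\qquad \mathbb EX^2\ge(1-5\eta)\beta/2-4\beta^2\ge\beta/4.$$

Let $\lambda=6000\eta\le1/2$ and $F(\ell)=(1-e^{-\lambda\ell})/\lambda$. Since $1-e^{-a}\le a-a^2/6$ for $|a|\le1$,
$$\mathbb E[F(\ell')-F(\ell)]\le-232\,\eta\beta e^{-\lambda\ell}.$$
In particular, $\mathbb EF(\ell_t)\le1$ for all $t\le T$.

The drift of $\ell+F(\ell)/4$ is at most $\eta\beta(18-58e^{-\lambda\ell})$. This is negative when $\lambda\ell\le1$, and at most $29\eta\beta\lambda F(\ell)$ otherwise. Hence $\mathbb E\ell_t\le5/4+29\eta\beta\lambda t$.

On average, $n/m$ labels carry the best arm. Its expected share at time $t$ is therefore at most $(5/4+29\eta\beta\lambda t)/m$. This is at most $3/4$ for $t\le cm/(\beta\eta^2)$. ∎

**Theorem 1.** *Let $n\ge2T+5$. For every imitation rule there are a connected graph on $n$ vertices and an instance with independent rewards on which:*

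1. *$R(T)\ge cT$, if the rule is degree-oblivious;*
2. *$R(T)\ge c\min\{T,(mT)^{2/3}\}$, if the rule is own-degree;*
3. *$R(T)\ge c\min\{T,\sqrt{mT}\}$, in all cases.*

*Proof.* For part 1, we have $\alpha=\beta$, so Lemma 4.1 applies with $\eta=c_0$.

For part 2, the two lemmas have the same $\beta$. Put $\eta=c_0\min\{1,(m^2/T)^{1/3}\}$. If $\beta\ge\eta/m$, apply Lemma 4.1 with gap $c_0\eta$, using $\alpha\le1$. Otherwise apply Lemma 4.2, where $m/(\beta\eta^2)\ge m^2/\eta^3\ge T$. Both cases give $R(T)\ge c\eta T$.

For part 3, use the graph of Lemma 4.1. If $\beta\ge(mT)^{-1/2}$, apply that lemma with $\eta=c_0\min\{1,m\beta\}$. Otherwise use $\mathcal I_{1/4}$. An outer agent starts on a suboptimal arm with probability at least $1/2$, and copies with probability at most $4\beta$ per round. So $R(T)\ge c\min\{T,1/\beta\}$. ∎

The proof shows that agents of low degree must copy slowly next to a center, and that this delay is costly on a cycle. The next rule balances the two effects.

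### 4.2 Capped Imitation

Fix an integer $1\le K\le n$ and put $\bar d_u=\min\{d_u,K\}$. *Capped imitation* is the rule
$$A=\rho\,\frac{\bar d_u}{r_{uv}}\cdot\frac{1+g_v-g_u}{2},\qquad r_{uv}=\begin{cases}K&\text{(Rule I)},\\ \max\{\bar d_u,\bar d_v\}&\text{(Rule II)}.\end{cases}$$
We take $\rho=1$ for independent rewards and $\rho=1/K$ for dependent rewards. Rule I is own-degree.

Let $\pi_u=d_u/\bar d_u\ge1$ and $c_{uv}=\rho/(2r_{uv})$. Let $P$ be the stochastic matrix with $P(u,v)=c_{uv}/\pi_u$ on edges and the remaining mass on the diagonal. Call $u$ a *hub* if $d_u>K$. The definitions give the following facts.

- Given the rewards, $u$ copies its neighbor $v$ with probability $P(u,v)(1+g_v-g_u)$.
- $P$ is reversible with respect to $\pi$, and $P(u,u)\ge1-\rho/2$. Its spectrum therefore lies in $[0,1]$.
- If $u$ is not a hub, then $\pi_u=1$. If $u$ is a hub, then $P(u,u)=1-\rho/2$ and $P(v,u)\le\rho/(2K)$ for $v\ne u$.

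Norms and inner products $\langle\cdot,\cdot\rangle$ are weighted by $\pi$, while $h\cdot y=\sum_uh_uy_u$. We write
$$\mathcal E(f)=\langle f,(I-P)f\rangle=\sum_{uv\in E}c_{uv}(f_u-f_v)^2.$$

We first show that influence does not concentrate.

**Lemma 4.3.** *Let $\kappa\ge1/K$. If a probability vector $h$ has all entries at most $\kappa$, then so does $hP^t$ for every $t$.*

*Proof.* If $u$ is not a hub, then $(hP^t)_u\le\kappa(\pi P^t)_u=\kappa$. If $u$ is a hub, every probability vector $h$ satisfies
$$(hP)_u\le(1-\rho/2)h_u+\rho/(2K),\tag{1}$$
and the claim follows by induction. ∎

Let $\varphi$ be nondecreasing and 1-Lipschitz, and put $y_u=\varphi(\Delta_u)$. Define
$$s_u=\sum_vP(u,v)(\Delta_v-\Delta_u)(y_v-y_u)\ \ge\ \sum_vP(u,v)(y_v-y_u)^2.\tag{2}$$
The vector $s$ measures the progress due to selection. It also controls the noise.

**Lemma 4.4.** *Given the past, $\mathbb Ey'=Py-s$. Suppose that $h$ is a probability vector and that $h$ and $hP$ have all entries at most $\kappa$, where $\kappa\ge1/K$. Then, with $\theta=1/(3\kappa)$,*
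$$\operatorname{Var}(h\cdot y')\le3\kappa\,h\cdot s,\qquad \mathbb Ee^{\theta h\cdot y'}\le e^{\theta (hP)\cdot y}.$$

*Proof.* The first claim follows from $\mathbb E[g_v-g_u]=\Delta_u-\Delta_v$.

Given the rewards, the increments $h_u(y'_u-y_u)$ are independent. By (2), their second moments sum to at most $2\kappa\,h\cdot s$. The conditional mean of $h\cdot y'$ is $(hP)\cdot y+Z$, where $Z=\sum_v\omega_vg_v$ and
$$\omega_v=\sum_uh_uP(u,v)(y_v-y_u)-h_v\sum_uP(v,u)(y_u-y_v).$$
We have $\mathbb EZ=-h\cdot s$. Cauchy–Schwarz and (2) give
$$\sum_v\omega_v^2\le4\kappa\,h\cdot s,\qquad\Big(\sum_v|\omega_v|\Big)^2\le2\rho\,h\cdot s.$$
The first bound uses $h,hP\le\kappa$. The second uses that the off-diagonal row sums of $P$ are at most $\rho/2$.

Apply Hoeffding's lemma, using the first bound for independent rewards and the second, with $\rho\le\kappa$, for dependent rewards. In both cases $Z$ is sub-Gaussian with variance proxy $\kappa\,h\cdot s$. The law of total variance gives the variance bound.

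Finally, $\theta h_u|y_u'-y_u|\le1$, and $e^a\le1+a+a^2$ for $|a|\le1$. Averaging first over the agents' choices and then over the rewards,
$$\log\mathbb Ee^{\theta h\cdot y'}\le\theta (hP)\cdot y+\big(-\theta+\tfrac52\theta^2\kappa\big)\,h\cdot s\le\theta(hP)\cdot y.\qquad∎$$

**Lemma 4.5 (local survival).** *Let $\gamma\ge0$ and $0<w\le1$, and let $p$ be the fraction of arms with gap at most $\gamma$. Fix a time $t$ and a set $S$ of $k\le K$ agents. With probability at least $1-e^{-pkw/12}$, at least $pk/4$ agents of $S$ have gap less than $\gamma+w$ at time $t$.*

*Proof.* Take $\varphi(\Delta)=\min\{w,(\Delta-\gamma)_+\}-w$. Let $h$ be uniform on $S$ and let $\theta=k/3$. By Lemma 4.3, we may apply Lemma 4.4 with $\kappa=1/k$ to $h,hP,hP^2,\dots$ in turn. Writing $h^*=hP^t$,
$$\mathbb Ee^{\theta h\cdot y(t)}\le\mathbb Ee^{\theta h^*\cdot y(0)}\le\prod_u\big(1-p+pe^{-\theta h^*_uw}\big)\le e^{-p\theta w/2}.$$
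If the conclusion fails, then $h\cdot y(t)\ge-pw/4$. By Markov's inequality, this has probability at most $e^{-p\theta w/4}$. ∎

### 4.3 Local Structure of a Network

We will apply Lemma 4.5 to small connected pieces of $G$. Give the edge $uv$ the *length* $\max\{\bar d_u,\bar d_v\}$.

**Lemma 4.6.**

1. *Every vertex is the root of a subtree of $G$ with $K$ vertices in which all paths from the root have length at most $10K$.*
2. *For $1\le k<K$, the vertices can be covered by edge-disjoint rooted subtrees, each with between $k$ and $3k$ non-root vertices. All paths in these trees have length at most $40K$, and no vertex is a non-root vertex of two trees.*

*Proof.* For part 1, stop a breadth-first search after $K$ vertices. Let $v_0,\dots,v_j$ be a path from the root in the search tree. All neighbors of $v_0,\dots,v_{j-2}$ lie in the tree. A vertex is adjacent to at most three vertices of a path with fewest edges, so $\sum_{i\le j-2}d_{v_i}\le3K$. The length of the path is at most $2\sum_i\bar d_{v_i}\le10K$.

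For part 2, take a maximal vertex-disjoint family of trees from part 1. By maximality, every vertex is within length $10K$ of their union. Attach the remaining vertices by a shortest-path forest. This gives a spanning forest in which every tree has at least $k$ edges and all paths have length at most $40K$.

While some tree has more than $3k$ edges, choose a deepest vertex with at least $k$ edges below it. Each branch at this vertex has at most $k$ edges. Remove branches with between $k$ and $2k$ edges in total, and make them a new tree rooted at that vertex. More than $k$ edges remain. At the end, non-root vertices correspond to their parent edges, so they are not shared. ∎

Under Rule II, Cauchy–Schwarz gives, for any path of length $\ell$ from $u$ to $v$,
$$(f_u-f_v)^2\le\frac{2\ell}{\rho}\sum_{ab\text{ on the path}}c_{ab}(f_a-f_b)^2.\tag{3}$$

**Lemma 4.7.** *Under Rule II, $P^i(v,u)\le\kappa_i:=2/K+80K/(\rho i)$ for all $u,v$ and all $i\ge1$.*

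*Proof.* If $u$ is a hub, (1) gives $P^i(v,u)\le(1-\rho/2)^i+1/K\le\kappa_i$.

Otherwise put $f=P^i\mathbf 1_u$ and $a=f_u$. Since $\pi\cdot f=1$, some vertex in the tree of Lemma 4.6(1) rooted at $u$ has $f\le1/K$. The inequality $(1-\lambda)\lambda^{2i}\le\lambda^i/i$ on $[0,1]$ gives $\mathcal E(f)\le a/i$. If $a>2/K$, then (3) yields $a^2/4\le20Ka/(\rho i)$. So all diagonal entries of $P^i$ are at most $\kappa_i$.

Finally, $P^i$ is positive semidefinite and $\pi_u=1\le\pi_v$. Therefore
$$P^i(v,u)\le\sqrt{(\pi_u/\pi_v)\,P^i(u,u)\,P^i(v,v)}\le\kappa_i.\qquad∎$$

### 4.4 Elimination of Poor Arms

Put
$$\varepsilon=4000\,mL^3/K,$$
and suppose that $\varepsilon\le1$, so that $m\le n$. Imitation never increases the largest gap in the population. We now bound the time needed to halve it.

**Lemma 4.8.** *Let $\varepsilon\le\delta\le1$. There is a deterministic duration $t_\delta$ with*
$$t_\delta=\tilde O\Big(\frac{mK}{\rho\delta^2}\Big)\ \text{ under Rule I},\qquad t_\delta=\tilde O\Big(\frac{mK}{\rho\delta}\Big)\ \text{ under Rule II},$$
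*such that the following holds for every fixed time $t_0$. With probability at most $72L^2n^{-8}$, all gaps are at most $\delta$ at time $t_0$ and yet some gap exceeds $\delta/2$ at time $t_0+t_\delta$.*

*Proof.* **Step 1: thresholds.** Let $N(\gamma)$ count the arms with gap at most $\gamma$. Divide $[0,\delta/2]$ into $L$ equal intervals. Since $1\le N\le2^L$, one of them, $[\gamma,\gamma+\delta/(2L)]$, satisfies $N(\gamma+\delta/(2L))\le2N(\gamma)$. Set
$$p=\frac{N(\gamma)}m,\quad w=\frac{\delta}{24L^2},\quad k=\Big\lceil\frac{144L}{pw}\Big\rceil,\quad J=10L,\quad\gamma_j=\gamma+jw.$$
Then $k<K$, $pk\le145L/w$ and $\gamma_{J+2}\le\gamma+\delta/(2L)$.

Call an agent *good* if its gap is less than $\gamma_1$. Fix the trees of Lemma 4.6(2), and fix the following *test sets*:

- $k$ non-root vertices from each tree;
- $\lfloor d_u/k\rfloor$ disjoint groups of $k$ neighbors of each hub $u$.

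A round is *sound* if every test set contains at least $pk/4$ good agents. There are at most $n^2$ test sets. By Lemma 4.5, each round is unsound with probability at most $n^{-10}$.

Let $\mathcal A$ be the event that all gaps are at most $\delta$ at time $t_0$, and write $\mathbb E_{\mathcal A}X=\mathbb E[X\mathbf 1_{\mathcal A}]$. Define
$$B_j(t)=\sum_u\pi_u(\Delta_u(t)-\gamma_j)_+.$$
We will show that for $1\le j\le J$ and $t_1\ge t_0$,
$$\sum_{t\ge t_1}\mathbb E_{\mathcal A}\big[B_{j+1}(t)\mathbf 1\{t\text{ sound}\}\big]\le\Lambda\,\mathbb E_{\mathcal A}B_j(t_1).\tag{4}$$
Here $\Lambda$ is an integer of order $mKL^7/(\rho\delta^2)$ under Rule I, and of order $mKL^7/(\rho\delta)$ under Rule II.

Fix $j$, and put $y=(\Delta-\gamma_j)_+$ and $\sigma=\pi\cdot s$. By (2), $\sigma\ge2\mathcal E(y)$. By Lemma 4.4, $B_j$ has drift $-\sigma$. Hence
$$\sum_{t\ge t_1}\mathbb E_{\mathcal A}\sigma(t)\le\mathbb E_{\mathcal A}B_j(t_1).\tag{5}$$
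Call $u$ *bad* if $y_u>w$. Good agents have $y_u=0$. On $\mathcal A$ we have $B_{j+1}\le\delta\,\pi(\text{bad agents})$. In Steps 2–4 we bound this mass in a sound round.

**Step 2: hubs.** A bad hub $u$ has at least $\lfloor d_u/k\rfloor\ge K\pi_u/(2k)$ good neighbors. Each corresponding edge contributes at least $\rho w^2/K$ to $2\mathcal E(y)$, and different bad hubs give different edges. Thus
$$\pi(\text{bad hubs})\le\frac{2k\sigma}{\rho w^2}.\tag{6}$$
All other agents have $\pi_u=1$, so it remains to count the bad agents.

**Step 3: Rule I.** A tree that contains a bad agent contains a path from a good agent to it. Along this path, $\min\{y,w\}$ goes from $0$ to $w$. It takes at most $2N(\gamma)=2pm$ nonzero values, so at most $2pm$ steps set a new maximum. Their increments sum to at least $w$, and their squares therefore sum to at least $w^2/(2pm)$.

Such a tree contributes at least $\rho w^2/(2pmK)$ to $2\mathcal E(y)$. The trees are edge-disjoint and have at most $4k$ vertices each. Hence
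$$\#\{\text{bad agents}\}\le\frac{8\,pk\,mK\sigma}{\rho w^2}.$$
Together with (5), (6) and $pk\le145L/w$, this proves (4) for Rule I.

**Step 4: Rule II.** Here we measure disagreement over a longer time scale. Put
$$\tau=\lceil pkK/\rho\rceil,\qquad f=P^\tau y,\qquad W=\|y\|^2-\|f\|^2.$$
For $\lambda\in[0,1]$, both $(1-\lambda^\tau)^2$ and $2\tau(1-\lambda)\lambda^{2\tau}$ are at most $1-\lambda^{2\tau}$. Therefore
$$\|y-f\|^2\le W,\qquad2\tau\mathcal E(f)\le W.$$

At most $9W/w^2$ bad agents have $f\le2w/3$. Every other bad agent lies in a tree that contains a vertex with $f>2w/3$. There are two cases for such a tree.

- It contains a vertex with $f<w/3$. By (3), its edges contribute at least $pkw^2/360$ to $2\tau\mathcal E(f)$.
- All its vertices have $f\ge w/3$. Its good non-root vertices then contribute at least $pkw^2/36$ to $\|y-f\|^2$.

There are thus at most $396W/(pkw^2)$ such trees. Since $p\ge1/m$,
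$$\#\{\text{bad agents}\}\le1600\,mW/w^2.\tag{7}$$

To sum $W$ over time, let $Q=\sum_{i<\tau}\|P^iy\|^2$ and $\kappa_0=1$. In every round, sound or not, Lemma 4.4 gives
$$0\le\mathbb E(P^iy')_v\le(P^{i+1}y)_v.$$
Applied with $h=P^i(v,\cdot)$ and Lemma 4.7, it also gives $\operatorname{Var}((P^iy')_v)\le3\kappa_i(P^is)_v$. Sum over $v$ with weights $\pi_v$, and then over $i$:
$$\mathbb EQ'\le Q-W+3\sigma\sum_{i<\tau}\kappa_i.$$

We have $\tau\le2K^2/\rho\le2n^3$, so $\sum_{i<\tau}\kappa_i=O(KL/\rho)$. On $\mathcal A$ we also have $Q\le\tau\delta B_j=O(KL^3/\rho)\,B_j$. Telescoping and using (5),
$$\sum_{t\ge t_1}\mathbb E_{\mathcal A}W(t)\le O(KL^3/\rho)\,\mathbb E_{\mathcal A}B_j(t_1).$$
Together with (5), (6) and (7), this proves (4) for Rule II.

**Step 5: iteration.** For $t\ge t_0$, the quantity $\mathbb E_{\mathcal A}B_{j+1}(t)$ is nonincreasing, and every $B_j(t)$ is at most $\delta n^2$ on $\mathcal A$. Averaging (4) over $2\Lambda$ rounds and adding the contribution of unsound rounds gives
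$$\mathbb E_{\mathcal A}B_{j+1}(t_1+2\Lambda)\le\tfrac12\mathbb E_{\mathcal A}B_j(t_1)+\delta n^{-8}.$$
Take $t_\delta=2J\Lambda$. After $J$ iterations,
$$\mathbb E_{\mathcal A}B_{J+1}(t_0+t_\delta)\le\delta n^22^{-J}+2\delta n^{-8}\le3\delta n^{-8}.$$
A gap above $\delta/2\ge\gamma_{J+2}$ forces $B_{J+1}\ge w$. Markov's inequality completes the proof. ∎

**Theorem 2.** *Let $G$ be any connected graph, let $1\le K\le n$, and put $\varepsilon=4000mL^3/K$. Under capped imitation, with probability at least $1-n^{-7}$, every agent has gap less than $\varepsilon$ in every round from a deterministic time $t_*$ onward. For every agent $u$ and every horizon $T$,*
$$\text{Rule I:}\qquad t_*=\tilde O\Big(\frac{K^3}{\rho m}\Big),\qquad R_u(T)=\tilde O\Big(\frac{mT}{K}+\frac{K^2}{\rho}\Big);$$
$$\text{Rule II:}\qquad t_*=\tilde O\Big(\frac{K^2}{\rho}\Big),\qquad R_u(T)=\tilde O\Big(\frac{mT}{K}+\frac{mK}{\rho}\Big).$$

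*Proof.* If $\varepsilon>1$, the claims hold trivially with $t_*=0$. Otherwise apply Lemma 4.8 consecutively for $\delta=1,\frac12,\frac14,\dots$, as long as $\delta\ge\varepsilon$. There are at most $L$ phases. Since $n\ge K\ge4000L^3$, they all succeed except with probability at most $72L^3n^{-8}\le n^{-7}$.

Put $t_*=\sum_\delta t_\delta$. When all phases succeed, every gap is at most $\delta$ throughout phase $\delta$, and less than $\varepsilon$ after the last phase. Thus
$$R_u(T)\le\sum_\delta\delta\,t_\delta+(\varepsilon+n^{-7})T.$$
Substituting the values of $t_\delta$ and $\varepsilon$ gives the stated bounds. ∎

The phases, thresholds and trees occur only in the analysis. Agents use the same rule in every round.

## 5 Trade-off Analysis

The cap $K$ trades accuracy against speed. A larger cap protects arms whose advantage is small, but makes agents of low degree slower to copy. Algorithm 1 gives the complete procedure.

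> **Algorithm 1: Capped imitation at agent $u$**
>
> **Input:** cap $K$ and rate $\rho$.
>
> 1. Choose an arm uniformly at random.
> 2. Play the current arm and observe $g_u$.
> 3. Sample a neighbor $v$ and observe its arm and reward $g_v$. Under Rule II, also observe $\bar d_v$.
> 4. Adopt that arm with probability $\rho\,\bar d_u(1+g_v-g_u)/(2r_{uv})$.
> 5. Return to line 2.

To minimize regret, we balance the two terms in Theorem 2. For consensus, suppose that the best arm is unique and that all other gaps are at least $\Delta$. Taking $K=\lceil4000mL^3/\Delta\rceil$ gives $\varepsilon\le\Delta$, so all agents play the best arm from time $t_*$ on, with probability at least $1-n^{-7}$.

The table lists the resulting bounds up to powers of $\log n$. Each holds on every connected graph whose size is at least the cap used.

| Rule | Rewards | Cap for regret | Regret of each agent | Rounds to consensus (consensus cap) |
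|---|---|---|---|---|
| I | independent | $\lceil(mT)^{1/3}\rceil$ | $(mT)^{2/3}$ | $m^2/\Delta^3$ |
| II | independent | $\lceil T^{1/2}\rceil$ | $m\sqrt T$ | $m^2/\Delta^2$ |
| I | dependent | $\lceil(mT)^{1/4}\rceil$ | $(mT)^{3/4}$ | $m^3/\Delta^4$ |
| II | dependent | $\lceil T^{1/3}\rceil$ | $mT^{2/3}$ | $m^3/\Delta^3$ |

The third row answers both questions of Lazarsfeld and Alistarh on arbitrary networks, for their stationary shared rewards and with only an arm and a reward exchanged in each round.

For independent rewards, suppose that $T\ge m^2$ and $2T+5\le n\le T^{O(1)}$. Theorems 1 and 2 then give the best worst-case regret over connected networks:

- $\Theta(T)$ for degree-oblivious imitation;
- $\tilde\Theta((mT)^{2/3})$ for own-degree imitation;
- between $\Omega(\sqrt{mT})$ and $\tilde O(m\sqrt T)$ when both degrees are available.

## 6 Future Work

The factor $\sqrt m$ in the last case remains open, as do the optimal exponents for dependent rewards. The cap is tuned to the horizon or to the gap, and it would be useful to know how much a single untuned rule can achieve. Our lower bounds cover imitation rules as defined in Section 3.2, so memoryless protocols that explore spontaneously or use the names of arms may do better. Finally, our analysis relies on fixed means and does not address adversarial rewards.
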